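\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\KL}{KL}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Mirror descent actor-critic with infinitely many features]{Mirror descent actor-critic with infinitely many features: the exact timescale separation for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

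\begin{document}

\begin{abstract}
We determine which schedules make mirror descent actor-critic converge to the optimal value of an entropy regularised MDP when the temporal difference (TD) critic uses a complete infinite family of features. No realisability, eigenvalue bound, smoothness or projection is used. Let $\lambda_n$ be the actor step size, $M(n)$ the number of TD steps in round $n$, and $T_{n+1}$ the number of TD steps taken by the end of that round, with $\lambda_n/M(n)$ non-increasing. The last iterate converges on all problems with transition densities and finitely many actions if and only if $\sum_n\lambda_n=\infty$ and $\lambda_nT_{n+1}=O(M(n))$. Thus a single loop needs $\lambda_n=O(1/n)$, and a constant actor step needs exponentially growing $M(n)$. In Polish action spaces with bounded transition densities, small actor steps give convergence under the further condition $\lambda_n^2T_{n+1}=O(1)$. This condition is sharp up to a logarithm: too many TD steps can make the relative entropy blow up.
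\end{abstract}

\maketitle

\section{Introduction}

An actor-critic method learns a policy and an estimate of its value function at the same time. Since the estimate chases a moving target, the basic design decision is how slowly the policy should move relative to the critic. For finite dimensional critics, classical two-timescale theory asks that the ratio of the step sizes tend to zero \cite{borkar,konda}, and in several settings a constant ratio is enough \cite{chen,hamza}.

Zorba, \v{S}i\v{s}ka and Szpruch \cite{zss} study this question for entropy regularised Markov decision processes (MDPs) in Polish spaces. Their actor performs policy mirror descent, and their critic performs $M(n)$ steps of temporal difference (TD) learning with $N$ features. They show that logarithmic or linear growth of $M(n)$ gives convergence, assuming that the features represent the $Q$-function of every policy and that their covariance has smallest eigenvalue $\lambda_\beta>0$. In support of the first assumption, they remark that it holds in the limit $N\to\infty$ when the features form a basis of $L^2(\rho\otimes\mu)$.

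That limit destroys the second assumption. For normalised features the covariance has trace at most one, so $\lambda_\beta\le 1/N$. Nor does the limit supply the first assumption, because a bounded function need not have square summable coefficients in a normalised family. This suggests the following question.
\begin{center}
\textit{If the critic uses the whole basis, which actor step sizes and which numbers\\ of TD steps lead to the optimal policy?}
\end{center}
It is not clear that any schedule does, since such a critic has modes that relax arbitrarily slowly. We show that successful schedules exist and, for finitely many actions, identify all of them among schedules with monotone timescale separation.

\subsection{Related works}
The closest works are \cite{zss} and its continuous-time predecessor \cite{zss-flow}. The latter treats finite $N$, uses an exponentially growing timescale separation as a sufficient condition, and mentions the Hilbert space case as ongoing work. In tabular MDPs much less separation is needed. Chen, Li, Sun and Wei \cite{chen} prove linear convergence with one TD update per round and any constant actor step, and \cite{labbi,hamza} give sample-based results. For continuous actions, Zorba and Valko \cite{zv} assume a critic oracle that is accurate in the supremum norm.

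For a \emph{fixed} policy, Berthier, Kobeissi and Bach \cite{berthier} prove that regularised TD learning with a universal kernel converges even if the value function lies outside the kernel's Hilbert space. Zou et al.\ \cite{zou} combine kernel TD with policy updates in a nested loop. They assume that the reward and the transition density belong to the Hilbert space, and bound the best iterate through supremum-norm critic errors. Ju and Lan \cite{julan} also use universal kernels for a separate policy evaluation step. Consistency of nonparametric value iteration goes back to \cite{ormoneit,munos}. We know of no earlier necessary and sufficient condition on the schedule of a coupled scheme with a nonparametric critic.

Several of our tools are borrowed. The energy inequality for TD follows \cite{tvr,bhandari}, and switching comparators come from online learning \cite{herbster}. The Lyapunov function for the actor is of the kind used in \cite{lan,xiao}, and viewing policy improvement as a Newton step goes back to \cite{puterman}.

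\subsection{Contributions}
\begin{itemize}
\item For Polish state spaces and finitely many actions, we characterise the schedules for which the last iterate always converges to the optimal value (Theorem \ref{thm:iff}). Beyond a bounded cost, the only requirement on the MDP is that transitions have densities. With a constant actor step, logarithmic, linear and polynomial $M(n)$ all fail. So does the two-timescale single loop with $\lambda_n\asymp n^{-q}$ and $q<1$.
\item For Polish action spaces we prove stability and convergence for every discount factor, without realisability (Theorems \ref{thm:stable} and \ref{thm:conv}). The single loop attains a rate governed by how well the features approximate the optimal $Q$-function alone (Corollary \ref{cor:rate}).
\item We show that infinitely many actions impose an \emph{upper} limit on the number of TD steps, and we locate this limit up to a logarithm (Theorem \ref{thm:blowup}).
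\end{itemize}

\subsection{Entropy regularised Markov Decision Processes}
Let $S$ and $A$ be Polish spaces, $P\in\mathcal P(S|S\times A)$ a transition kernel, $c$ a bounded measurable cost and $\mu\in\mathcal P(A)$ a reference measure, with full support if $A$ is finite. The discount factor $\gamma\in(0,1)$ and the regularisation parameter $\tau>0$ are arbitrary and fixed throughout. The admissible policies are
\[
\Pi_\mu=\{\pi_W:W\in B_b(S\times A)\},\qquad \pi_W(da|s)\propto e^{-W(s,a)/\tau}\mu(da),
\]
where $B_b$ denotes the bounded measurable functions, with supremum norm $|\cdot|_\infty$. For $\pi\in\Pi_\mu$ let
\[
V^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)+\tau\KL(\pi|\mu)(s_t)\big),\qquad Q^\pi=c+\gamma PV^\pi .
\]
We fix $\rho\in\mathcal P(S)$ and write $V^\pi(\rho)=\int V^\pi d\rho$. With $P^\pi(ds',da'|s,a)=P(ds'|s,a)\pi(da'|s')$, the function $Q^\pi$ is the fixed point of the monotone contraction
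\[
\cT^\pi f=c+\gamma P^\pi f+\gamma\tau P\KL(\pi|\mu).
\]
The optimal value functions $V^*$ and $Q^*$ are bounded and are attained by $\pi^*=\pi_{Q^*}$, see \cite{fisher}.

\section{Mirror Descent and Temporal Difference}

Let $\beta=\rho\otimes\mu$, let $d^\pi_\beta=(1-\gamma)\sum_{t\ge0}\gamma^t\beta(P^\pi)^t$ be the state-action occupancy measure, and let $\|\cdot\|_\pi$ be the norm of $L^2(d^\pi_\beta)$. Given measurable features $\phi:S\times A\to\ell^2$, the critic is $Q_\theta=\langle\theta,\phi\rangle$ with $\theta\in\ell^2$. Its semi-gradient is
\[
g(\theta,\pi)=\int(Q_\theta-\cT^\pi Q_\theta)\,\phi\;dd^\pi_\beta=\int\big[(I-\gamma P^\pi)(Q_\theta-Q^\pi)\big]\phi\;dd^\pi_\beta .
\]
Algorithm \ref{algo} is the double loop scheme of \cite{zss}, with $\ell^2$ in place of $\mathbb R^N$ and with a variable actor step. The single loop is the case $M\equiv1$. The critic step size $h\in(0,\frac12]$ is arbitrary and fixed throughout.

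\begin{algorithm}[H]
\caption{}
\label{algo}
\begin{algorithmic}[1]
\small
\REQUIRE $\theta^0\in\ell^2$, $\pi^0=\pi_{W_0}\in\Pi_\mu$
\FOR{$n=0,1,2,\ldots$}
\STATE $\theta^{n,0}\gets\theta^n$
\STATE $\theta^{n,k+1}\gets\theta^{n,k}-h\,g(\theta^{n,k},\pi^n)$ for $k=0,\ldots,M(n)-1$
\STATE $\theta^{n+1}\gets\theta^{n,M(n)}$
\STATE $\pi^{n+1}(\cdot|s)\gets\argmin_{m\in\mathcal P(A)}\big\{\int_A(Q_{\theta^{n+1}}+\tau\log\frac{d\pi^n}{d\mu})(s,a)\,m(da)+\frac1{\lambda_n}\KL(m|\pi^n(\cdot|s))\big\}$ for all $s$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Solving the minimisation gives $\pi^n=\pi_{W_n}$, where
\begin{equation}\label{eq:W}
W_{n+1}=(1-\tau\lambda_n)W_n+\tau\lambda_nQ_{\theta^{n+1}} .
\end{equation}

\begin{definition}
A \emph{schedule} is a sequence of step sizes $\lambda_n>0$ and integers $M(n)\ge1$ such that $\sup_n\tau\lambda_n<1$ and the ratio $\eta_n:=\lambda_n/M(n)$ is non-increasing. The critic's and the actor's clocks are $T_n=\sum_{k<n}M(k)$ and $t_n=\sum_{k<n}\lambda_k$.
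\end{definition}

Three conditions on the schedule will appear:
\[
\text{(S1)}\ \ \sum_n\lambda_n=\infty,\qquad
\text{(S2)}\ \ \sup_n\frac{\lambda_nT_{n+1}}{M(n)}<\infty,\qquad
\text{(S3)}\ \ \sup_n\lambda_n^2T_{n+1}<\infty .
\]
By \eqref{eq:W}, the actor averages the critic over roughly the last $M(n)/(\tau\lambda_n)$ TD steps. Condition (S2) says that this memory covers a fixed fraction of the whole history.

\begin{assumption}\label{as:bdd}
$|\phi(s,a)|_2\le1$ on $S\times A$.
\end{assumption}

\begin{assumption}[Completeness]\label{as:complete}
Every $f\in B_b(S\times A)$ is the limit in $\beta$-measure of a sequence $Q_{u_k}$ with $u_k\in\ell^2$ and $\sup_k|Q_{u_k}|_\infty<\infty$.
\end{assumption}

\begin{assumption}[Densities]\label{as:dens}
$P(\cdot|s,a)\ll\rho$ for every $(s,a)$.
\end{assumption}

A \emph{problem} is a tuple $(S,A,P,c,\mu,\rho,\phi)$ satisfying these three assumptions.

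Assumption \ref{as:complete} places no bound on $|u_k|_2$ and involves neither $P$ nor $c$. It holds for every $\beta$ if $\phi_i=2^{-i}\one_{B_i}$, where $\{B_i\}_{i\ge1}$ is a countable algebra generating the Borel sets. On compact spaces it holds whenever the span of the features is uniformly dense in the continuous functions, as for the Gaussian kernel or a rescaled trigonometric basis on the torus. Assumption \ref{as:dens} holds for every MDP with countable $S$ if $\rho$ has full support.

\section{Actor-critic with finitely many actions}\label{sec:finite}

\subsection{Stability}
Without realisability we cannot expect bounded critic parameters. The appropriate substitute is sublinear growth of $|\theta^n|_2^2$ and of the accumulated critic error
\[
\cE_n=\sum_{i<n}E_i,\qquad E_i=\sum_{k<M(i)}\|Q_{\theta^{i,k}}-Q^{\pi^i}\|^2_{\pi^i}.
\]

\begin{theorem}\label{thm:finite-stable}
Consider a problem with finite $A$ and a schedule satisfying \textup{(S2)}. Then $|\theta^n|_2^2+\cE_n=o(T_n)$ for every initialisation.
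\end{theorem}
The proof is in Appendix \ref{pf:finite-stable}. Under (S2), the critic's target moves appreciably only $O(\log T_n)$ times in $T_n$ steps, so even the slow modes have time to follow it.

\subsection{Convergence}

\begin{theorem}\label{thm:iff}
For any schedule the following are equivalent.
\begin{enumerate}
\item[(a)] $V^{\pi^n}(\rho)\to V^*(\rho)$ for every problem with finite $A$ and every initialisation.
\item[(b)] Conditions \textup{(S1)} and \textup{(S2)} hold.
\end{enumerate}
Under \textup{(b)}, also $Q^{\pi^n}\to Q^*$ at every point of $S\times A$. If \textup{(S2)} fails, there is a problem with two actions, countable $S$ and $|c|_\infty\le1$ for which the iterates from $\theta^0=0$, $\pi^0=\mu$ satisfy
\[
\limsup_{n\to\infty}\big(V^{\pi^n}(\rho)-V^*(\rho)\big)\ge\tfrac14 .
\]
\end{theorem}
The proof is in Appendices \ref{pf:suff} and \ref{pf:nec}. The counterexample exploits the fact that an accumulated error of size $o(T)$ can arrive in short bursts. A slow feature builds up a large error at a state that is almost never visited. A gradual change of policy then opens a path to that state, and correcting the error there corrupts the critic elsewhere. An actor whose memory is shorter than the burst follows the corrupted critic.

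\begin{corollary}\label{cor:loops}
The single loop has property \textup{(a)} if and only if $\sum_n\lambda_n=\infty$ and $\lambda_n=O(1/n)$. The double loop with constant $\lambda$ has property \textup{(a)} if and only if $\inf_{n\ge1}T_{n+1}/T_n>1$, which holds for instance for $M(n)=\lceil q^n\rceil$ with any $q>1$.
\end{corollary}

\begin{remark}
If the supremum in (S2) is at most $K$, then
\begin{equation}\label{eq:log}
t_n\le K\sum_{k<n}\frac{M(k)}{T_{k+1}}\le K(1+\log T_{n+1}),
\end{equation}
and hence $1/\eta_n\ge T_{n+1}/K\ge e^{t_n/K-1}/K$. The timescale separation must therefore grow exponentially in the actor's time. Such growth is a sufficient condition for finite $N$ in \cite{zss-flow}, and it becomes necessary for $N=\infty$.
\end{remark}

\section{Actor-critic in Polish action spaces}\label{sec:polish}

For infinite $A$, the relative entropy and hence the critic's target have no a priori bound. We strengthen Assumption \ref{as:dens} as follows.

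\begin{assumption}[Bounded densities]\label{as:xi}
There is $\xi<\infty$ such that $P(\cdot|s,a)\le\xi\rho$ for every $(s,a)$, and $\rho\le\xi\,\beta P$.
\end{assumption}
The first inequality is the uniform stochasticity condition of \cite{munos}. The second holds, for example, if $\rho$ is invariant under the policy $\mu$, or if the transition density is bounded below.

\subsection{Stability}

\begin{theorem}\label{thm:stable}
Fix a problem satisfying Assumption \ref{as:xi}, an initialisation and $K>0$. There is $R<\infty$, and for each sufficiently small $\omega>0$ there is $B<\infty$, with the following property. If the suprema in \textup{(S2)} and \textup{(S3)} are at most $K$ and $\sup_n\lambda_n\le\omega/B$, then for every $n$
\[
\int_S\KL(\pi^n|\mu)\,d\rho\le R,\qquad |\theta^n|_2^2+\cE_n\le\omega T_n+B .
\]
\end{theorem}
The proof is in Appendix \ref{pf:stable}. Condition (S3) limits how much the critic may be trained. In $T$ steps, TD learning can grow a spike of height nearly $\sqrt T$ on actions that carry almost no mass. If the actor step is too large, the policy moves onto the spike before the critic can correct it. The next result makes this precise.

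\begin{theorem}\label{thm:blowup}
Let a schedule satisfy \textup{(S2)} and $\limsup_n\lambda_n\sqrt{T_{n+1}}/\log T_{n+1}=\infty$. There is a problem with countable $S$ and $A$ and with $0\le c\le1$, satisfying Assumption \ref{as:xi} with $\xi=4$, such that the following holds. For every rational $\epsilon\in(0,1]$, the iterates with actor steps $\epsilon\lambda_n$ from $\theta^0=0$, $\pi^0=\mu$ satisfy
\[
\limsup_{n\to\infty}\int_S\KL(\pi^n|\mu)\,d\rho=\limsup_{n\to\infty}V^{\pi^n}(\rho)=\infty .
\]
\end{theorem}
The proof is in Appendix \ref{pf:blowup}. For constant $\lambda$ the second hypothesis is automatic. Together with Theorem \ref{thm:iff}, this shows that with a constant actor step \emph{no} non-decreasing $M(n)$ gives convergence on all problems.

\subsection{Convergence}

\begin{theorem}\label{thm:conv}
Fix a problem satisfying Assumption \ref{as:xi}, an initialisation and $K>0$. There is $\bar\lambda>0$ with the following property. If \textup{(S1)} holds, the suprema in \textup{(S2)} and \textup{(S3)} are at most $K$, and $\sup_n\lambda_n\le\bar\lambda$, then
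\[
V^{\pi^n}(\rho)\to V^*(\rho)\qquad\text{and}\qquad|Q^{\pi^n}-Q^*|_\infty\to0 .
\]
\end{theorem}
The proof is in Appendix \ref{pf:conv}. For power laws $\lambda_n=\lambda_0(n+1)^{-q}$ and $M(n)=\lceil(n+1)^p\rceil$ with $p,q\ge0$, conditions (S1) and (S2) force $q=1$. Theorem \ref{thm:conv} then applies for $p\le1$ and small $\lambda_0$, while Theorem \ref{thm:blowup} applies for every $p>1$. In the single loop, (S3) follows from (S2), and we also obtain a rate.

\begin{corollary}\label{cor:rate}
Under Assumption \ref{as:xi}, let $M\equiv1$ and $\lambda_n=\Lambda/(n+n_0)$, where $\Lambda\ge\frac{4\xi}{\tau(1-\gamma)}$ and $n_0$ is sufficiently large. There is $C<\infty$ such that for every $n\ge1$
\[
V^{\pi^n}(\rho)-V^*(\rho)\le C\inf_{u\in\ell^2}\Big\{\frac{1+|u|_2^2}{n}+|Q_u-Q^*|_\infty^2\Big\}.
\]
\end{corollary}
The proof is in Appendix \ref{pf:rate}. In particular, if the single function $Q^*$ is realisable, the last iterate has error $O(1/n)$ after $n$ TD steps, with no lower bound on the eigenvalues of the feature covariance.

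\section{Conclusion and future directions}
A complete family of features removes the need for realisability, provided that the actor averages over a fixed fraction of the critic's history. With infinitely many actions, the actor step must also be small relative to the total training of the critic.

Several questions remain. Our counterexamples use specially built features and fail along subsequences, so particular kernels or averaged outputs may allow faster actors. The example showing that (S2) is necessary has unbounded densities, and we have not proved necessity within Assumption \ref{as:xi}. The threshold $\bar\lambda$ in Theorem \ref{thm:conv} depends on the problem. Finally, as in \cite{zss}, the semi-gradient is computed exactly, and sampling noise is not treated.

\appendix

\section{Notation}
We write $\|\cdot\|_\beta$ for the norm of $L^2(\beta)$, so that $(1-\gamma)\|f\|_\beta^2\le\|f\|_\pi^2$. The state occupancy measure of $\pi$ started from $\rho'$ is $d^\pi_{\rho'}=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t)$. Along the iterates we put
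\[
\alpha_n=\tau\lambda_n,\quad Q^n=Q^{\pi^n},\quad V^n=V^{\pi^n},\quad \varepsilon_n=Q_{\theta^{n+1}}-Q^n,\quad e_n=\|\varepsilon_n\|_{\pi^n}.
\]
A sequence of functions is \emph{null} if it is uniformly bounded and tends to zero in $\beta$-measure. In the counterexamples, a subscript $j$ denotes the value after $j$ TD steps in total, and $j$ belongs to round $n$ if $T_n\le j<T_{n+1}$. Constants $C$ may change from line to line.

\section{Technical Details}

We use two known facts. The Gibbs variational principle gives $\cT^{\pi_W}W\le\cT^\pi W$ for all $\pi\in\Pi_\mu$ and $W\in B_b(S\times A)$. The performance difference lemma \cite{fisher} states that for $\pi,\hat\pi\in\Pi_\mu$ and $\rho'\in\mathcal P(S)$,
\begin{equation}\label{eq:pdl}
V^{\hat\pi}(\rho')-V^\pi(\rho')=\frac1{1-\gamma}\int_SG_{\hat\pi}\,dd^{\hat\pi}_{\rho'},\qquad
G_{\hat\pi}=\int_A\Big(Q^\pi+\tau\log\frac{d\pi}{d\mu}\Big)d(\hat\pi-\pi)+\tau\KL(\hat\pi|\pi).
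\end{equation}
Taking $\pi=\pi^*$ gives $V^{\hat\pi}-V^*\ge\tau\KL(\hat\pi|\pi^*)$ on $S$.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $f\in B_b(S\times A)$ and $\theta'=\theta-h\int[(I-\gamma P^\pi)(Q_\theta-f)]\phi\,dd^\pi_\beta$. For every $u\in\ell^2$,
\[
|\theta'-u|_2^2\le|\theta-u|_2^2-h(1-\gamma)\|Q_\theta-f\|_\pi^2+2h\|Q_u-f\|_\pi^2 .
\]
\end{lemma}
\begin{proof}
Let $\varepsilon=Q_\theta-f$, $r=Q_u-f$ and $\zeta=(I-\gamma P^\pi)\varepsilon$. Jensen's inequality and $\gamma d^\pi_\beta P^\pi\le d^\pi_\beta$ give $\|\gamma P^\pi\varepsilon\|_\pi^2\le\gamma\|\varepsilon\|_\pi^2$. Hence
\[
2\langle\zeta,\varepsilon\rangle_\pi=\|\zeta\|_\pi^2+\|\varepsilon\|_\pi^2-\|\gamma P^\pi\varepsilon\|_\pi^2\ge\|\zeta\|_\pi^2+(1-\gamma)\|\varepsilon\|_\pi^2 .
\]
By Assumption \ref{as:bdd}, $|\theta'-u|_2^2-|\theta-u|_2^2\le-2h\langle\zeta,\varepsilon-r\rangle_\pi+h^2\|\zeta\|_\pi^2$. Now use $2\langle\zeta,r\rangle_\pi\le\frac12\|\zeta\|_\pi^2+2\|r\|_\pi^2$ and $h\le\frac12$.
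\end{proof}

Summing over the TD steps gives, for every $u\in\ell^2$ and with $C=C(h,\gamma)$,
\begin{equation}\label{eq:fixed}
\cE_n\le C\Big(|\theta^0-u|_2^2+\sum_{k<n}M(k)\|Q_u-Q^k\|_{\pi^k}^2\Big).
\end{equation}
We also need comparators $u$ that change occasionally.

\begin{lemma}\label{lem:switch}
Let $u_0,\dots,u_n\in\ell^2$ satisfy $|u_k|_2\le D$ and $\|Q_{u_k}-Q^k\|_{\pi^k}\le r$, with $u_{k+1}\ne u_k$ for at most $m$ indices. Then, with $C=C(h,\gamma)$,
\[
|\theta^{n+1}|_2^2+\cE_{n+1}\le C\big(r^2T_{n+1}+|\theta^0|_2^2+D^2(1+m)^2\big).
\]
\end{lemma}
\begin{proof}
Follow $X=|\theta-u|_2^2+h(1-\gamma)\cE$ along the run. Round $k$ increases $X$ by at most $2hM(k)r^2$, and a change of comparator increases $\sqrt X$ by at most $2D$. If $\sqrt X\le\sqrt x+y$, then $\sqrt{X+z}\le\sqrt{x+z}+y$ for $x,y,z\ge0$. By induction, the final value satisfies $\sqrt X\le(|\theta^0-u_0|_2^2+2hr^2T_{n+1})^{1/2}+2Dm$.
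\end{proof}

The actor sees only the last iterate of each inner loop. Its error is controlled by the average error in that loop.

\begin{lemma}\label{lem:last}
$e_n^2\le CE_n/M(n)$, with $C=C(h,\gamma)$.
\end{lemma}
\begin{proof}
Write $M=M(n)$, $E=E_n$, $\|\cdot\|=\|\cdot\|_{\pi^n}$, $g_k=g(\theta^{n,k},\pi^n)$ and $v_k=Q_{\theta^{n,k}}-Q^n$. Since $g$ is affine in $\theta$, the sequence $g_k$ obeys the recursion of Lemma \ref{lem:energy} with $f=0$. Taking $u=0$ there gives
\begin{equation}\label{eq:g}
h(1-\gamma)\sum_{k=i}^{M-1}\|Q_{g_k}\|^2\le|g_i|_2^2 .
\end{equation}
Also $|g_k|_2^2=\langle(I-\gamma P^{\pi^n})v_k,Q_{g_k}\rangle_{\pi^n}\le2\|v_k\|\|Q_{g_k}\|$. Put $\Sigma_i=\sum_{k=i}^{M-1}|g_k|_2^2$ and $C_1=4/(h(1-\gamma))$. By Cauchy--Schwarz and \eqref{eq:g},
\[
\Sigma_i^2\le C_1E(\Sigma_i-\Sigma_{i+1}).
\]
Thus $\Sigma_0\le C_1E$, and $1/\Sigma_{i+1}\ge1/\Sigma_i+1/(C_1E)$ whenever $\Sigma_{i+1}>0$. Hence $\Sigma_i\le C_1E/(i+1)$. Averaging over $\lfloor M/2\rfloor\le i<M$, we find $i$ with $\|v_i\|^2+M|g_i|_2^2\le2(1+2C_1)E/M$. For this $i$, \eqref{eq:g} gives
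\[
e_n=\|v_M\|\le\|v_i\|+h\sum_{k=i}^{M-1}\|Q_{g_k}\|\le\|v_i\|+C\sqrt M|g_i|_2\le C\sqrt{E/M}.\qedhere
\]
\end{proof}

The next lemma converts bounds on the critic's clock into bounds on the actor's clock.

\begin{lemma}\label{lem:clock}
Suppose $\eta_kT_{k+1}\le K$ for all $k$, and let $0<\kappa\le\tau$. The following hold with $C=C(h,\gamma,\tau,K,\kappa)$.
\begin{enumerate}
\item[(i)] If $\omega,B\ge0$ and $\cE_k\le\omega T_k+B$ for $k\le n$, then for $m\le n$
\[
\sum_{k=m}^{n-1}\lambda_ke_k^2\le C\big(\eta_mB+\omega(1+t_n-t_m)\big).
\]
\item[(ii)] If in addition $x_k\ge0$ and $x_{k+1}\le(1-\kappa\lambda_k)x_k+\lambda_ke_k^2$ for $k<n$, then
\[
x_n\le e^{-\kappa(t_n-t_m)}x_m+C(\eta_mB+\omega).
\]
\item[(iii)] If \textup{(S1)} holds and $x_k\ge0$ satisfies this recursion for all $k$, then $\limsup x_n\le C\limsup\cE_n/T_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:last}, $\lambda_ke_k^2\le C\eta_kE_k$. The partial sums $\sum_{k=m}^{l-1}(E_k-\omega M(k))$ with $l\le n$ are at most $\omega T_m+B$. Since $\eta_k$ is non-increasing, summation by parts gives
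\[
\sum_{k=m}^{n-1}\eta_kE_k\le\omega(t_n-t_m)+\eta_m(\omega T_m+B),
\]
and $\eta_mT_m\le K$ proves (i). Iterating the recursion gives
\[
x_n-e^{-\kappa(t_n-t_m)}x_m\le\sum_{k=m}^{n-1}e^{-\kappa(t_n-t_{k+1})}\lambda_ke_k^2=\int_0^\infty\kappa e^{-\kappa v}\sum_{\substack{m\le k<n\\ t_n-t_{k+1}\le v}}\lambda_ke_k^2\;dv .
\]
The inner sum starts at some $m'\ge m$ with $t_n-t_{m'}\le v+1/\tau$, so (i) proves (ii). For (iii), any $\omega>\limsup\cE_n/T_n$ admits a $B$ valid for all $k$. In (ii) let $n\to\infty$ and then $m\to\infty$, noting that $\eta_m\le K/T_{m+1}\to0$.
\end{proof}

For $\Pi\subset\Pi_\mu$ put $\|f\|_\Pi=\sup_{\pi\in\Pi}\|f\|_\pi$. Call $\Pi$ \emph{tame} if $\|f_k\|_\Pi\to0$ for every null sequence $f_k$.

\begin{lemma}\label{lem:net}
Let $\Pi$ be tame and $R,\delta>0$. There is $D<\infty$ such that for every $V\in B_b(S)$ with $|V|_\infty\le R$, some $u$ with $|u|_2\le D$ satisfies $\|Q_u-c-\gamma PV\|_\Pi\le\delta$.
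\end{lemma}
\begin{proof}
Every sequence of such $V$ has a weak$^*$ convergent subsequence in $L^\infty(\rho)$. Along it, $PV$ converges boundedly and pointwise, by Assumption \ref{as:dens}. The functions $c+\gamma PV$ therefore form a totally bounded set for $\|\cdot\|_\Pi$. Cover it by finitely many balls of radius $\delta/2$, and approximate their centres within $\delta/2$ using Assumption \ref{as:complete} and tameness.
\end{proof}

\section{Proofs of Section \ref{sec:finite}}

For finite $A$, the functions $V^\pi$ and $Q^\pi$ are bounded uniformly in $\pi$. We begin with two continuity properties.

\begin{lemma}\label{lem:cont}
Let $A$ be finite.
\begin{enumerate}
\item[(i)] If $f_k$ is null and $\pi_k\in\Pi_\mu$, then $\sum_{t\ge1}(\gamma P^{\pi_k})^t|f_k|\to0$ boundedly and pointwise. In particular, $\Pi_\mu$ is tame.
\item[(ii)] If $U_k,U_k'\in B_b(S\times A)$ and $\|U_k-U_k'\|_\beta\to0$, then $Q^{\pi_{U_k}}-Q^{\pi_{U_k'}}\to0$ boundedly and pointwise.
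\end{enumerate}
\end{lemma}
\begin{proof}
For $t\ge1$ we have $(P^{\pi_k})^t|f_k|\le(\min_a\mu(a))^{-t}(P^\mu)^t|f_k|$, and $(P^\mu)^t(\cdot|s,a)\ll\beta$. So each term of the series tends to zero pointwise, and it is at most $\gamma^t\sup_k|f_k|_\infty$. This proves the convergence. Applying it to $f_k^2$ and integrating against $\beta$ gives tameness.

For (ii), subtracting the Bellman equations gives $Q^\pi-Q^{\pi'}=\sum_{t\ge1}(\gamma P^\pi)^tf$, where
\[
f=\int_AQ^{\pi'}d(\pi-\pi')+\tau\KL(\pi|\mu)-\tau\KL(\pi'|\mu).
\]
The softmax map is Lipschitz and $\KL(\cdot|\mu)$ is uniformly continuous on the simplex. The functions $f$ associated with $(\pi_{U_k},\pi_{U_k'})$ thus form a null sequence, and (i) applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite-stable}}\label{pf:finite-stable}
\begin{proof}
Taking $u=0$ in \eqref{eq:fixed} gives $\cE_n\le C(1+T_n)$. By Lemma \ref{lem:clock}(i),
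\[
\sum_{k<n}\alpha_k\|Q_{\theta^{k+1}}\|_\beta\le C\sum_{k<n}\lambda_k(1+e_k^2)\le C(1+t_n).
\]
From \eqref{eq:W} we have $\|W_{k+1}-W_k\|_\beta\le\alpha_k\|W_k\|_\beta+\alpha_k\|Q_{\theta^{k+1}}\|_\beta$ and $\alpha_k\|W_k\|_\beta\le\|W_k\|_\beta-\|W_{k+1}\|_\beta+\alpha_k\|Q_{\theta^{k+1}}\|_\beta$. Together with \eqref{eq:log}, these give
\begin{equation}\label{eq:length}
\sum_{k<n}\|W_{k+1}-W_k\|_\beta\le C(1+\log T_{n+1}).
\end{equation}

Fix $\delta>0$. By Lemma \ref{lem:cont} there is $\delta'>0$ such that $\|U-U'\|_\beta\le\delta'$ implies $\|Q^{\pi_U}-Q^{\pi_{U'}}\|_{\Pi_\mu}\le\delta$. By \eqref{eq:length}, we can split $\{0,\dots,n\}$ into at most $1+C(1+\log T_{n+1})/\delta'$ intervals, on each of which $W_k$ stays within $\delta'$ of its first value. On an interval starting at $i$, use the comparator that Lemma \ref{lem:net} provides for $Q^i$ with accuracy $\delta$. Lemma \ref{lem:switch} with $r=2\delta$ gives
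\[
|\theta^{n+1}|_2^2+\cE_{n+1}\le C\delta^2T_{n+1}+C_\delta(1+\log T_{n+1})^2,
\]
where $C$ does not depend on $\delta$. Since $\delta$ was arbitrary, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iff}: sufficiency}\label{pf:suff}
\begin{proof}
Assume (S1) and (S2). Define $\bar W_0=W_0$ and $\bar W_{n+1}=(1-\alpha_n)\bar W_n+\alpha_nQ^n$. These functions are uniformly bounded. By \eqref{eq:W} and convexity,
\[
\|W_{n+1}-\bar W_{n+1}\|_\beta^2\le(1-\alpha_n)\|W_n-\bar W_n\|_\beta^2+C\lambda_ne_n^2 .
\]
Theorem \ref{thm:finite-stable} and Lemma \ref{lem:clock}(iii) give $\|W_n-\bar W_n\|_\beta\to0$. In the rest of this proof, $o(1)$ denotes functions tending to zero boundedly and pointwise. With $\bar\pi^n=\pi_{\bar W_n}$, Lemma \ref{lem:cont}(ii) gives $Q^n-Q^{\bar\pi^n}=o(1)$.

Consider the Bellman residual $F_n=\bar W_n-\cT^{\bar\pi^n}\bar W_n=(I-\gamma P^{\bar\pi^n})(\bar W_n-Q^{\bar\pi^n})$. By the Gibbs variational principle,
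\[
F_{n+1}\ge\bar W_{n+1}-\cT^{\bar\pi^n}\bar W_{n+1}=(1-\alpha_n)F_n+\alpha_n(I-\gamma P^{\bar\pi^n})(Q^n-Q^{\bar\pi^n}).
\]
The last term is $\alpha_n\,o(1)$ by Lemma \ref{lem:cont}(i). By (S1), the negative part of $F_n$ is therefore $o(1)$. Using Lemma \ref{lem:cont}(i) once more,
\[
\bar W_n-Q^{\bar\pi^n}=F_n+\sum_{t\ge1}(\gamma P^{\bar\pi^n})^tF_n\ge F_n+o(1).
\]
Consequently $Q^n\le\cT^{\bar\pi^n}\bar W_n+o(1)\le\cT^{\pi^*}\bar W_n+o(1)$.

Let $\bar Q=\limsup_nQ^n$ pointwise. By (S1), $\limsup_n\bar W_n\le\bar Q$, so Fatou's lemma gives $\bar Q\le\cT^{\pi^*}\bar Q$. Iterating yields $\bar Q\le Q^*$. Since $Q^n\ge Q^*$, we obtain $Q^n\to Q^*$ pointwise. Then $\bar W_n\to Q^*$ pointwise, $W_n\to Q^*$ in $L^2(\beta)$, and $\pi^n\to\pi^*$ in $\rho$-measure. Hence $V^n=\int_AQ^nd\pi^n+\tau\KL(\pi^n|\mu)$ tends to $V^*$ boundedly in $\rho$-measure.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iff}: necessity}\label{pf:nec}
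\begin{proof}
Suppose first that (S2) fails.

\emph{Step 1: the problem.} Let $A=\{0,1\}$ and let $\mu$ be uniform. The states are $s_\star$, an absorbing state $\dagger$, and for each $k\ge1$ a block $\{x_1,\dots,x_L,z_0,z_1,z_2\}$. We suppress the block index where possible. Block $k$ has parameters $L\ge4$, $T$, $R$ and $\varsigma\le\frac12$, chosen below in that order.

Put $m=2^{-k-3}$. Under $\rho$, each of $x_1,z_0,z_2$ has mass $m$, and the other states of the block share the mass $m(\gamma/2)^L$ equally. The state $s_\star$ has mass $\frac14$, and $\dagger$ has the remaining mass. Action $1$ leads from $x_i$ to $x_{i+1}$, where $x_{L+1}:=z_1$. Every other state-action pair leads to $\dagger$. The cost is $1$ at $(s_\star,0)$ and at each $(x_i,0)$, it is $-1$ at $z_0$, and it is zero elsewhere.

Write $\one_z$ for the indicator of $\{z\}\times A$, and let $\sigma=(hT)^{-1/2}$. Each block has four main features,
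\begin{equation}\label{eq:features}
\sigma\sum_{i=1}^L\one_{(x_i,0)},\qquad\sigma\one_{z_0},\qquad\sigma(R\one_{z_1}-\one_{z_0}),\qquad\sigma(\sqrt L\one_{z_2}-R\one_{z_1}).
\end{equation}
The blocks share one feature, $\frac12(\one_{(s_\star,1)}-\sum_k\one_{z_2^k})$. To complete the family, we add $\frac12\one_{(s_\star,0)}$ and $\frac12\one_{(\dagger,a)}$, and in each block $\frac12(\one_{(z_i,1)}-\one_{(z_i,0)})$ and $\varsigma\one_{(x_i,a)}$, for all $i$ and $a$.

We will have $\sqrt L\le R\le1/(2\sigma)$. At each pair, at most three features are then non-zero, each of size at most $\frac12$, so Assumption \ref{as:bdd} holds. When every $\varsigma>0$, the span contains the indicator of each pair other than $(s_\star,1)$. Using also the shared feature, every bounded function is a bounded pointwise limit of elements of the span. So Assumption \ref{as:complete} holds, and Assumption \ref{as:dens} holds because $\rho$ has full support.

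Start from $\theta^0=0$ and $W_0=0$. At $\dagger$ the critic stays zero and the policy stays uniform. The TD error at any pair leading to $\dagger$ is therefore $Q_\theta-c$. By symmetry between the actions, the antisymmetric features at the $z_i$ keep coefficient zero. Put $\nu=(1-\gamma)m$, which is the occupancy of $z_0$ and of $z_2$ under every policy. Constants below depend only on $k,h,\gamma,\tau$.

\emph{Step 2: the occupancy of $z_1$.} Given $L$, the failure of (S2) provides a round $n_*\ge k$ such that $T:=T_{n_*+1}$ satisfies $\tau\eta_{n_*}T\ge2L$ and $T\ge4L(2/\gamma)^L/(hm)$. Since $\eta_n$ is non-increasing,
\begin{equation}\label{eq:fast}
\alpha_n\ge2LM(n)/T\qquad(n\le n_*).
\end{equation}

For the moment let $\varsigma=0$. The critic is then $0$ at each $(x_i,1)$ and has a common value $b_j$ at the pairs $(x_i,0)$. We have $b_0=0$ and $b_{j+1}=b_j+v_j(1-b_j)/T$, where $v_j\in[\nu/2,1]$ is the occupancy of these pairs. As $(1-1/T)^T\ge\frac14$,
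\begin{equation}\label{eq:b}
\frac{\nu}{8T}\le b_{j+1}-b_j\le\frac1T\qquad(j<T).
\end{equation}
Let $w_n=W_n(x_i,0)$, so that $b_{T_{n+1}}-w_{n+1}=(1-\alpha_n)(b_{T_{n+1}}-w_n)$. By \eqref{eq:fast} and \eqref{eq:b}, $b$ increases by at most $\alpha_n/(2L)$ during round $n\le n_*$. Induction gives $0\le b_{T_n}-w_n\le1/(2L)$. Hence $0\le b_j-w_n\le1/L$ whenever $j<T$ belongs to round $n$.

We have $\pi^n(1|x_i)=e^{\psi(w_n)}\ge\frac12$, where $\psi(w)=-\log(1+e^{-w/\tau})$. Let $p_j=d^{\pi^n}_\beta(\{z_1\}\times A)$ for $j$ in round $n$. Trajectories starting at $x_1$ contribute $\frac\nu2\gamma^Le^{(L-1)\psi(w_n)}\ge\nu(\gamma/2)^L$ to $p_j$, and all others together contribute at most $\nu(\gamma/2)^L$. None of these quantities depends on $R$, so we may define
\[
p_*=m\gamma^Le^{(L-1)\psi(b_T)}\in[m(\gamma/2)^L,1],\qquad R=\sqrt{L/p_*},\qquad q_j=R^2p_j/T .
\]
Then $\sqrt L\le R\le1/(2\sigma)$ by the choice of $T$. On $[0,1]$ the derivative $\psi'$ lies between two positive constants. So \eqref{eq:b} and $|b_j-w_n|\le1/L$ give
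\begin{equation}\label{eq:q}
\frac{L}{CT}\,e^{-CL(T-j)/T}<q_j<\frac{CL}{T}\,e^{-L(T-j)/(CT)}\qquad(0\le j<T).
\end{equation}

Now keep $R$ fixed and let $\varsigma>0$. Since $|Q^\pi|_\infty\le(1+\tau\log2)/(1-\gamma)$, Lemma \ref{lem:energy} with $u=0$ bounds the parameter norm by $C\sqrt T$ during the first $T$ steps, whatever the other blocks are. The features $\varsigma\one_{(x_i,a)}$ thus contribute at most $C\varsigma\sqrt T$ to the critic. The coefficient of the first feature in \eqref{eq:features} and the policy at the $x_i$ depend on the rest of the system only through this contribution, and they do so continuously. We fix $\varsigma>0$ so small that the finitely many strict inequalities \eqref{eq:q} remain true.

\emph{Step 3: the burst.} Let $X_j-1$, $Y_j$ and $Z_j$ be $\sigma$ times the coefficients of the last three features in \eqref{eq:features}, and let $U_j$ be the critic at $(s_\star,1)$. The TD errors at $z_0,z_1,z_2$ are $X_j-Y_j$, $R(Y_j-Z_j)$ and $\sqrt LZ_j-U_j$. Hence
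\begin{align*}
X_{j+1}&=(1-\tfrac\nu T)X_j+\tfrac\nu TY_j,\\
Y_{j+1}&=(1-\tfrac\nu T-q_j)Y_j+\tfrac\nu TX_j+q_jZ_j,\\
Z_{j+1}&=(1-\tfrac{\nu L}T-q_j)Z_j+q_jY_j+\tfrac{\nu\sqrt L}TU_j,\\
U_{j+1}&=\Big(1-\tfrac{h(1-\gamma)}{32}-\tfrac h4\sum_k\nu_k\Big)U_j+\tfrac h4\sum_k\nu_k\sqrt{L_k}\,Z_j^k,
\end{align*}
with $X_0=1$ and $Y_0=Z_0=U_0=0$. For every $j$, each of $q_j$, $\nu/T$ and $\nu L/T$ is at most $R^2/T\le\frac18$. All coefficients are therefore non-negative, and all variables in all blocks stay non-negative. We may thus drop any term when proving lower bounds. In particular, the other blocks can be ignored.

We use $1-x\ge e^{-2x}$ on $[0,\frac12]$, and the bound $\sum_{j<T}q_j\le C$ that follows from \eqref{eq:q}. The first recursion gives $X_j\ge e^{-2}$ for $j\le T$. The second then gives $Y_j\ge1/C$ for $T/2\le j\le T$. Let $\Delta=\lfloor T/L\rfloor$, so that $T/(2L)\le\Delta\le T/4$. By \eqref{eq:q}, $q_i\ge L/(CT)$ for $T-2\Delta\le i<T$. For $T-\Delta\le j\le T$, the third recursion gives
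\[
Z_j\ge\exp\Big(-\frac{4\Delta L}{T}-2\sum_{i<T}q_i\Big)\sum_{i=T-2\Delta}^{T-\Delta-1}q_iY_i\ge\frac1C .
\]
The fourth now gives $U_j\ge\sqrt L/C$ for $T-\Delta<j\le T$.

The rounds $n\le n_*$ with $T_{n+1}>T-\Delta$ contain at least $\Delta$ TD steps. By \eqref{eq:fast}, their $\alpha_n$ sum to at least $1$, so \eqref{eq:W} gives $W_{n_*+1}(s_\star,1)\ge(1-e^{-1})\sqrt L/C$. Since $C$ does not depend on $L$, we choose $L$ to make this at least $k$.

Meanwhile the critic at $(s_\star,0)$, and so $W_n(s_\star,0)$, stays in $[0,1]$. Hence $\pi^n(1|s_\star)\to0$ along a subsequence, whereas $\pi^*(0|s_\star)=1/(1+e^{1/\tau})$. Therefore
\[
\limsup_n\big(V^n(\rho)-V^*(\rho)\big)\ge\frac\tau4\limsup_n\KL(\pi^n|\pi^*)(s_\star)\ge\frac\tau4\log(1+e^{1/\tau})\ge\frac14 .
\]

Finally, suppose that (S1) fails, and use the same problem with no blocks. Then $W_n(s_\star,1)=0$ and $W_n(s_\star,0)\le1-\prod_{i\ge0}(1-\alpha_i)<1$ for all $n$. Since $Q^*(s_\star,0)-Q^*(s_\star,1)=1$, the policies $\pi^n(\cdot|s_\star)$ stay away from $\pi^*(\cdot|s_\star)$, and (a) fails.
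\end{proof}

\section{Proofs of Section \ref{sec:polish}}

Under Assumption \ref{as:xi} we have $(1-\gamma)\rho\le d^\pi_\rho\le\xi\rho$ and $|PV|_\infty\le\xi\int|V|\,d\rho$. Since $d^\pi_\beta=(1-\gamma)\beta+\gamma\,d^\pi_{\beta P}\otimes\pi$, we also have
\begin{equation}\label{eq:norms}
C^{-1}\|f\|_\pi^2\le\int_S\int_Af^2\,d(\mu+\pi)\,d\rho\le C\|f\|_\pi^2,\qquad C=C(\gamma,\xi).
\end{equation}
Define
\[
J_n=V^n(\rho)-V^*(\rho),\qquad\cL_n=\int_S\KL(\pi^*|\pi^n)\,dd^{\pi^*}_\rho+\frac{2\xi}\tau J_n,\qquad\kappa=\frac{\tau(1-\gamma)}{2\xi}.
\]

\begin{lemma}\label{lem:actor}
Let Assumption \ref{as:xi} hold and suppose $\lambda_n|Q_{\theta^{n+1}}-W_n|_\infty\le H$. Then, with $C$ depending only on the problem and on $H$,
\begin{equation}\label{eq:actor}
\int_S(V^{n+1}-V^n)^+d\rho\le C\lambda_ne_n^2,\qquad\cL_{n+1}\le(1-\kappa\lambda_n)\cL_n+C\lambda_ne_n^2 .
\end{equation}
\end{lemma}
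\begin{proof}
Drop the index $n$ and write $\pi'=\pi^{n+1}$. By \eqref{eq:W}, $\pi'\le e^{2H}\pi$. Since also $\pi^*\le C\mu$, \eqref{eq:norms} gives
\[
\int_S\int_A\varepsilon^2\,d(\pi+\pi'+\pi^*)\,d\rho\le Ce^2 .
\]
Up to a function of $s$, $\log\frac{d\pi'}{d\pi}$ equals $-\lambda(Q^\pi+\tau\log\frac{d\pi}{d\mu}+\varepsilon)$. Integrating against $\hat\pi-\pi$ shows that the function in \eqref{eq:pdl} satisfies
\begin{equation}\label{eq:three}
\lambda G_{\hat\pi}=\KL(\hat\pi|\pi')-(1-\alpha)\KL(\hat\pi|\pi)-\KL(\pi|\pi')-\lambda\int_A\varepsilon\,d(\hat\pi-\pi).
\end{equation}
For probability measures $p,q$ and $b>0$, Cauchy--Schwarz and $\int(\sqrt{dp}-\sqrt{dq})^2\le\KL(p|q)$ give
\begin{equation}\label{eq:hell}
\Big|\int\varepsilon\,d(p-q)\Big|\le\frac b2\KL(p|q)+\frac1b\int\varepsilon^2\,d(p+q).
\end{equation}

Taking $\hat\pi=\pi'$ in \eqref{eq:three} and $b=1/\lambda$ in \eqref{eq:hell} yields $G_{\pi'}\le-\frac1{2\lambda}\KL(\pi|\pi')+\lambda\int_A\varepsilon^2d(\pi+\pi')$. By \eqref{eq:pdl}, this proves the first claim, and also
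\begin{equation}\label{eq:J}
J_{n+1}\le J_n-\frac1{2\lambda}\int_S\KL(\pi|\pi')\,d\rho+C\lambda e^2 .
\end{equation}
Now take $\hat\pi=\pi^*$ and $b=\tau$, and integrate against $d^{\pi^*}_\rho$. With $y_n=\int\KL(\pi^*|\pi^n)\,dd^{\pi^*}_\rho$, we obtain from \eqref{eq:pdl} that
\[
y_{n+1}\le(1-\tfrac\alpha2)y_n-\lambda(1-\gamma)J_n+\xi\int_S\KL(\pi|\pi')\,d\rho+C\lambda e^2 .
\]
Add $2\xi/\tau$ times \eqref{eq:J}. The terms in $\KL(\pi|\pi')$ have non-positive sum because $\alpha<1$. Since $\kappa\le\tau/2$, the second claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}\label{pf:stable}
\begin{proof}
Let $0<\omega\le\frac12$ and $B\ge\max\{1,|\theta^0|_2^2\}$. Constants $C$ may depend on the problem, the initialisation and $K$, but not on $\omega$, $B$, $n$ or the schedule. The bound $\lambda_k\le\omega/B$ gives $\eta_0B\le\omega$ and $\lambda_k^2B\le1$. We prove by induction on $n$ that
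\begin{equation}\label{eq:ind}
|\theta^k|_2^2+\cE_k\le\omega T_k+B\qquad(k\le n).
\end{equation}
This holds for $n=0$. Assume it for some $n$.

\emph{Step 1: the policies $\pi^0,\dots,\pi^n$.} For $k<n$, \eqref{eq:W}, \eqref{eq:ind} and (S3) give
\[
\lambda_k|Q_{\theta^{k+1}}-W_k|_\infty\le|W_0|_\infty+2\lambda_k\max_{i\le k+1}|\theta^i|_2\le|W_0|_\infty+2\sqrt{K+1}.
\]
So \eqref{eq:actor} holds in these rounds. By Lemma \ref{lem:clock}(i) and (ii) with $m=0$, for $k\le n$,
\begin{equation}\label{eq:two}
\sum_{i<k}\int_S(V^{i+1}-V^i)^+d\rho\le C\omega(1+t_k),\qquad J_k\le C(e^{-\kappa t_k}+\omega).
\end{equation}
Since $\tau\KL(\pi|\mu)\le V^\pi+|c|_\infty/(1-\gamma)$, the second bound places $\pi^0,\dots,\pi^n$ in
\[
\Pi=\Big\{\pi\in\Pi_\mu:\int_S\KL(\pi|\mu)\,d\rho\le R\Big\},
\]
for a constant $R$ of the same kind as $C$. The densities $d\pi/d\mu$ with $\pi\in\Pi$ are uniformly integrable under $\beta$. By \eqref{eq:norms}, $\Pi$ is tame.

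\emph{Step 2: the targets $Q^0,\dots,Q^n$.} As $V^0\ge V^*$, each of the two quantities in \eqref{eq:two} bounds $\int(V^k-V^0)^+d\rho$. Use the first when $\kappa t_k\le\log(1/\omega)$ and the second otherwise. This gives
\begin{equation}\label{eq:trunc}
\big|Q^k-c-\gamma P\min\{V^k,V^0\}\big|_\infty\le\xi\int_S(V^k-V^0)^+d\rho\le C\omega\log(1/\omega).
\end{equation}
The functions $\min\{V^k,V^0\}$ lie between $V^*$ and $V^0$, so Lemma \ref{lem:net} applies to them. Moreover, by \eqref{eq:two} and \eqref{eq:log},
\[
\sum_{k<n}|Q^{k+1}-Q^k|_\infty\le\xi\Big(J_0+2\sum_{k<n}\int_S(V^{k+1}-V^k)^+d\rho\Big)\le C(1+\log T_{n+1}).
\]

\emph{Step 3: closing the induction.} Split $\{0,\dots,n\}$ into at most $C(1+\log T_{n+1})/\omega$ intervals, on each of which $Q^k$ stays uniformly within $\omega$ of its first value. On an interval starting at $i$, use the comparator given by Lemma \ref{lem:net} for $V=\min\{V^i,V^0\}$ and $\delta=\omega$. By \eqref{eq:trunc}, Lemma \ref{lem:switch} applies with $r=C\omega\log(1/\omega)$. Hence
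\[
|\theta^{n+1}|_2^2+\cE_{n+1}\le C\omega^2\log^2(1/\omega)\,T_{n+1}+C_\omega(1+\log T_{n+1})^2,
\]
where $C_\omega$ does not depend on $B$, $n$ or the schedule. For all small $\omega$ the first term is at most $\omega T_{n+1}/2$. Taking $B\ge\sup_{T\ge1}\{C_\omega(1+\log T)^2-\omega T/2\}$ gives \eqref{eq:ind} for $n+1$. The entropy bound follows from Step 1.
\end{proof}

\subsection{Proof of Theorem \ref{thm:blowup}}\label{pf:blowup}
\begin{proof}
Let $A=\{0,1,2,\dots\}$. The masses $\mu_k=\mu(\{k\})\le4^{-k}$ for $k\ge1$ are chosen below, and action $0$ has the remaining mass. The states are $s_\circ$ and $\dagger$, each of $\rho$-mass $\frac14$, and for $k\ge1$ a block $\{y_k,z_k\}$ whose states each have mass $2^{-k-2}$. For every action, $P(\cdot|s_\circ,a)=\rho$, and $P(\cdot|s,a)=\delta_\dagger$ if $s\ne s_\circ$. Assumption \ref{as:xi} holds with $\xi=4$. The cost is $1$ at the states $y_k$ and zero elsewhere.

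Block $k$ has a parameter $T\ge4/h$ and the main feature
\[
(hT)^{-1/2}\big(\one_{y_k}-H\one_{(z_k,k)}\big),\qquad H=\tfrac12\sqrt{hT}.
\]
We add the indicator of every state-action pair, scaled by $\varsigma_k\in(0,\frac12]$ in block $k$ and by $\frac12$ elsewhere. Assumptions \ref{as:bdd} and \ref{as:complete} hold. Start from $\theta^0=0$ and $W_0=0$. At $\dagger$ the critic stays zero and the policy stays $\mu$, and state occupancies do not depend on the policy. The blocks therefore evolve independently.

Assign a rational $\epsilon\in(0,1]$ to each block, so that every value occurs infinitely often. Fix a block $k$, run the algorithm with its $\epsilon$, and write $\alpha_i=\tau\epsilon\lambda_i$. We take $T=T_{n+1}$ for a large round $n$ chosen below. Constants may depend on $k$, $\epsilon$ and the schedule, but not on $n$.

First let $\varsigma_k=0$. Let $f_j$ be the critic at $y_k$ and $w_i=W_i(y_k,\cdot)$. At $z_k$, the critic and $W_i$ equal $-Hf_j$ and $-Hw_i$ on action $k$, and vanish on the other actions. Let $\nu>0$ be the occupancy of $y_k$ and $p_j$ that of $(z_k,k)$. Then $f_j,w_i\ge0$, and for $j$ in round $i$,
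\begin{equation}\label{eq:spike}
f_{j+1}=f_j+\frac\nu T(1-f_j)-\frac h4p_jf_j,\qquad p_j\le\max\{\mu_k,\pi^i(k|z_k)\}\le\mu_ke^{Hw_i/\tau}.
\end{equation}
Let $\bar f_j=1-(1-\nu/T)^j$, and define $\bar w_0=0$ and $\bar w_{i+1}=(1-\alpha_i)\bar w_i+\alpha_i\bar f_{T_{i+1}}$. Then $f_j\le\bar f_j$, $w_i\le\bar w_i\le\bar f_{T_i}$, and $\bar w_i$ is non-decreasing.

Let $l\le n$ be the last index with $T_l\le T/2$. By (S2), $\sum_{i=l}^{n-1}\alpha_i\le C\sum_{i=l}^{n-1}M(i)/T_{i+1}\le2C$. Since $\sup_i\alpha_i<1$ and $\bar f_T-\bar f_{T_l}\ge\nu/8$,
\[
\delta:=\bar w_{n+1}-\bar w_n=\alpha_n(\bar f_T-\bar w_n)\ge\alpha_n\prod_{i=l}^{n-1}(1-\alpha_i)\,(\bar f_T-\bar f_{T_l})\ge\frac{\lambda_n}C .
\]
By hypothesis there are arbitrarily large $n$ with $H\delta\ge4\tau\log T$. Choose such an $n\ge k$ for which also $2^{-k-2}\log(T/2)>k$ and $H/(\tau T)\le2\log T$. Set
\[
\mu_k=\exp\big(-H(\bar w_n+\delta/2)/\tau\big)\le T^{-2}\le4^{-k}.
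\]

By \eqref{eq:spike}, $p_j\le T^{-2}$ for $j<T$. Hence $\bar f_j-f_j\le1/T$ for $j\le T$, and $w_{n+1}\ge\bar w_{n+1}-1/T$. It follows that
\[
\mu_ke^{Hw_{n+1}/\tau}\ge\exp\Big(\frac{H\delta}{2\tau}-\frac H{\tau T}\Big)\ge1 .
\]
So $\pi^{n+1}(k|z_k)\ge\frac12$, and
\[
\rho(\{z_k\})\KL(\pi^{n+1}|\mu)(z_k)\ge2^{-k-2}\big(\tfrac12\log(1/\mu_k)-\log2\big)>k .
\]
This calculation does not involve the other masses $\mu_i$. Once they are all fixed, the first $T$ steps in block $k$ depend continuously on $\varsigma_k$, so the strict inequality persists for some $\varsigma_k>0$. Finally, $c\ge0$ gives $V^\pi\ge\tau\KL(\pi|\mu)$, and both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}\label{pf:conv}
\begin{proof}
Apply Theorem \ref{thm:stable} with a small $\omega$, and let $\bar\lambda=\omega/B$. Its proof shows that all policies lie in the tame set $\Pi$, and that \eqref{eq:actor} holds for all $n$ with a constant independent of $\omega$. Put $\omega_*=\limsup\cE_n/T_n\le\omega$. Lemma \ref{lem:clock}(iii) gives $\limsup\cL_n\le C\omega_*$.

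On the other hand, $|Q^k-Q^*|_\infty\le\xi J_k\le C\cL_k$. Hence \eqref{eq:fixed} gives, for every $u\in\ell^2$,
\[
\omega_*\le C\|Q_u-Q^*\|_\Pi^2+C\limsup_k\cL_k^2 .
\]
The first term can be made arbitrarily small, by Assumption \ref{as:complete} and tameness. Thus $\omega_*\le C\omega_*^2\le C\omega\,\omega_*$, with $C$ independent of $\omega$. If $\omega$ is chosen with $C\omega<1$, then $\omega_*=0$. Therefore $\cL_n\to0$, which implies both claims.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}\label{pf:rate}
\begin{proof}
For every $n_0\ge1$, the suprema in (S2) and (S3) are at most $K=\max\{\Lambda,\Lambda^2\}$. For large $n_0$, the preceding proof therefore shows that \eqref{eq:actor} holds for all $n$ and that $\cL_n\to0$. Since $\kappa\Lambda\ge2$, \eqref{eq:actor} and Lemma \ref{lem:last} give
\[
(n+n_0)\cL_{n+1}\le(n+n_0-1)\cL_n-\cL_n+CE_n .
\]
Sum this inequality and apply \eqref{eq:fixed}. For every $u\in\ell^2$,
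\[
n\cL_n+\sum_{k<n}\cL_k\le C\Big(1+|u|_2^2+n|Q_u-Q^*|_\infty^2+\sum_{k<n}\cL_k^2\Big).
\]
As $\cL_k\to0$, we have $C\cL_k^2\le\cL_k$ for all but finitely many $k$. The last sum is thus absorbed by the left-hand side, at the cost of an additive constant independent of $u$ and $n$. Dividing by $n$ and using $J_n\le C\cL_n$ completes the proof.
\end{proof}

\end{document}
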